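# A SHORT PROOF OF ASYMPTOTIC OPTIMALITY FOR HIERARCHICAL SCHEDULING HEURISTICS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Machines are to be bought before the processing times of $n$ jobs are revealed, so as to minimize purchase cost plus expected makespan. Dempster, Fisher, Jansen, Lageweg, Lenstra and Rinnooy Kan showed that greedy purchasing followed by list scheduling is asymptotically optimal in expectation and in probability. They assumed independent, identically distributed processing times with finite second moment, and machine costs and speeds between fixed positive bounds. We give a short proof, based on a relative error estimate that holds for all sets of machines simultaneously. It covers both uniform and identical machines, gives convergence with probability 1, and needs no growth condition on the number of available machines.

KEY WORDS & PHRASES: *two-stage stochastic programming, hierarchical scheduling, greedy heuristic, list scheduling, asymptotic optimality, almost sure convergence*

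## 1. INTRODUCTION

Production capacity often has to be acquired while the work it will perform is still uncertain. A *hierarchical planning system* copes with this by choosing the capacity from an aggregate forecast and postponing the detailed schedule until the jobs are known. Dempster et al. [3] proposed to regard such a system as a heuristic for a *stochastic program*, and to measure its cost against the optimum of that program.

In [4] they carried out this analysis for parallel machine scheduling. Their most general result (Theorems 6 and 7) concerns *uniform* machines, which differ in cost and in speed. Under the assumptions mentioned in the abstract and a growth condition on the supply of machines, the relative error of their heuristic vanishes in expectation and in probability. The second assertion is the laborious one. Its proof determines the order of growth of the total speed of three sets of machines, and then controls the fluctuations of the cost by the central limit theorem. *Identical* machines receive a separate proof, which locates the optimal number of machines.

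None of this information about the optimal decision is needed. We divide the total cost of an arbitrary set of machines by the deterministic estimate of that cost used at the aggregate level. The distance of this quotient from 1 has a bound *that does not depend on the set*. The bound thus applies to the unknown optimal set as well as to the heuristic one, and the theorem follows in a few lines.

The nearest precursor of this estimate is inequality (1) of [4]. There the makespan alone is normalized, and the resulting bound depends on the number of machines. Our remaining ingredients are known, and we prove them in full. The list scheduling argument is Graham's [5]. Lemma 1 and Theorem 1 restate Lemma 5 and Theorem 5 of [4], with proofs along the same lines, and the ratio argument in the former goes back to Dantzig [2]. Lemma 2 also occurs in [4]; we obtain it by a standard truncation. Passing from uniform approximation of an objective to approximation of its minimum is likewise a familiar device.

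The closest later work is that of Lenstra, Rinnooy Kan and Stougie [6] and Stougie [7], who develop a general theory of performance measures for such heuristics. As we recall it, this work includes almost sure results for uniform machines and comparisons with a *clairvoyant* planner. We therefore claim no new limit theorem, only a shorter argument. We have not been able to compare it line by line with [6], [7] or the journal version of [4]. Our detailed comparisons and statement numbers refer to the preprint of [4].

Section 2 contains the proof for uniform machines, and Section 3 specializes it to identical machines. Section 4 compares the argument with the original one. The Appendix proves Lemma 2. The only limit theorem of probability that we use is the strong law of large numbers [1]: averages of independent, identically distributed, integrable random variables converge to their mean with probability 1.

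## 2. UNIFORM MACHINES

We are given a finite nonempty set $\mathcal M$ of machines. Machine $i$ has *cost* $c_i$ and *speed* $s_i$, where
$$0<c^L\le c_i\le c^U,\qquad 0<s^L\le s_i\le s^U .$$
Put $q_i=c_i/s_i$ and $q^L=c^L/s^U$. The letter $M$ always denotes a nonempty subset of $\mathcal M$, with total cost $c(M)$ and total speed $s(M)$.

There are $n$ jobs with random *processing requirements* $p_1,\dots,p_n\ge0$. Put $P=\sum_jp_j$ and $p_{\max}=\max_jp_j$, and suppose that $0<EP<\infty$. At the first stage a set $M$ is bought, knowing only the distribution of the $p_j$. At the second stage their values are revealed and the jobs are scheduled on $M$ from time 0. A machine handles one job at a time, and job $j$ occupies machine $i$ for an uninterrupted period $p_j/s_i$.

Let $w^*(M)$ be $c(M)$ plus the least possible *makespan*, i.e., maximum completion time, on $M$. An optimal first stage decision is a set $M^*$ minimizing $Ew^*(M)$.

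The first stage heuristic of [4] works with the deterministic estimate
$$f(M)=c(M)+\frac{EP}{s(M)} .$$
Number the machines so that $q_1\le q_2\le\cdots$. Let $C_i$ and $S_i$ be the total cost and speed of the first $i$ machines, and let $W_i=C_i+EP/S_i$, with $C_0=S_0=0$ and $W_0=\infty$. The *greedy* set is $M^G=\{1,\dots,g\}$, where $g$ is the last index with $W_g<W_{g-1}$. Thus $f(M^G)=W_g$.

The second stage heuristic is *list scheduling*: take the jobs in any order, and start each on a machine that becomes free first. Let $w^{LS}(M)$ be $c(M)$ plus the resulting makespan on $M$. The complete heuristic has cost $w^{LS}(M^G)$.

We begin with two elementary bounds. For every $M$ and every realization,
$$c(M)+\frac{P}{s(M)}\;\le\;w^*(M)\;\le\;w^{LS}(M)\;\le\;c(M)+\frac{P}{s(M)}+\frac{p_{\max}}{s^L}.\tag{1}$$
The first inequality holds because $M$ performs at most $s(M)$ units of work per unit of time. For the last one, let $t$ be the starting time of a job that finishes last in the list schedule. No machine is idle before $t$, so $t\le P/s(M)$, and the job itself lasts at most $p_{\max}/s^L$.

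Next, $c(M)\ge q^Ls(M)$, so the arithmetic-geometric mean inequality gives
$$f(M)\ge b,\qquad\text{where } b=2\sqrt{q^LEP}.\tag{2}$$

The only property of the greedy set that we need is that it nearly minimizes $f$.

**LEMMA 1.** *For every $M$, $\;f(M)\ge W_g-c^U$.*

*Proof.* For $i\ge2$, the quantity
$$\frac{W_i-W_{i-1}}{s_i}=q_i-\frac{EP}{S_{i-1}S_i}$$
increases with $i$. It is therefore negative for $i\le g$ and nonnegative for $i>g$, so that $W_g=\min_iW_i$.

Given $M$, choose $k$ with $S_{k-1}<s(M)\le S_k$. The numbers $c_i-q_ks_i$ are nonpositive for $i<k$ and nonnegative for $i\ge k$. Hence $c(M)-q_ks(M)\ge C_{k-1}-q_kS_{k-1}$, which implies $c(M)\ge C_{k-1}$. Consequently,
$$f(M)\ge C_{k-1}+\frac{EP}{S_k}=W_k-c_k\ge W_g-c^U.\qquad\square$$

Lemma 1, the expectation of (1) and the definition of $M^*$ yield the chain
$$W_g-c^U\;\le\;f(M^*)\;\le\;Ew^*(M^*)\;\le\;Ew^{LS}(M^G)\;\le\;W_g+\frac{Ep_{\max}}{s^L}.\tag{3}$$
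Its two ends differ by $c^U+Ep_{\max}/s^L$, while $Ew^*(M^*)\ge f(M^*)\ge b$. This proves the following bound.

**THEOREM 1.**
$$1\le\frac{Ew^{LS}(M^G)}{Ew^*(M^*)}\le1+\frac{c^U+Ep_{\max}/s^L}{2\sqrt{q^LEP}}.\qquad\square$$

We now let $n$ tend to infinity. The set $\mathcal M$ may vary with $n$, and its size is unrestricted.

**ASSUMPTION A.** The instance with $n$ jobs uses the first $n$ terms of a sequence $p_1,p_2,\dots$ of independent, identically distributed, nonnegative random variables with mean $\mu>0$ and finite second moment.

**ASSUMPTION B.** The positive bounds $c^L,c^U,s^L,s^U$ do not depend on $n$.

Under these assumptions $EP=n\mu$, and $b$ is a fixed positive multiple of $\sqrt n$. The longest job is negligible on this scale, as the Appendix shows.

**LEMMA 2.** *Under Assumption A, $Ep_{\max}/\sqrt n\to0$, and $p_{\max}/\sqrt n\to0$ with probability 1.*

Theorem 1 and Lemma 2 give *asymptotic optimality in expectation*.

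**THEOREM 2.** *Under Assumptions A and B,*
$$\lim_{n\to\infty}\frac{Ew^{LS}(M^G)}{Ew^*(M^*)}=1.\qquad\square$$

To pass from expected to realized costs, we use the estimate announced in the Introduction.

**LEMMA 3.** *Let $w$ be either $w^*$ or $w^{LS}$. For every realization and every $M$,*
$$\left|\frac{w(M)}{f(M)}-1\right|\le\delta_n,\qquad\text{where }\;\delta_n=\left|\frac{P}{EP}-1\right|+\frac{p_{\max}}{s^Lb}.$$

*Proof.* By (1),
$$|w(M)-f(M)|\le\frac{|P-EP|}{s(M)}+\frac{p_{\max}}{s^L}.$$
Divide by $f(M)$, using $f(M)\ge EP/s(M)$ in the first term and $f(M)\ge b$ in the second. $\square$

The total speed has cancelled, and the main result follows.

**THEOREM 3.** *Under Assumptions A and B, with probability 1,*
$$\lim_{n\to\infty}\frac{w^{LS}(M^G)}{W_g}=\lim_{n\to\infty}\frac{w^*(M^*)}{W_g}=1 .$$
*In particular, $w^{LS}(M^G)/w^*(M^*)\to1$ with probability 1, and hence in probability.*

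*Proof.* By the strong law and Lemma 2, $\delta_n\to0$ with probability 1. On this event, Lemma 3 gives
$$\frac{w^{LS}(M^G)}{W_g}\to1\qquad\text{and}\qquad\frac{w^*(M^*)}{f(M^*)}\to1 .$$
Now divide (3) by $W_g$. Since $W_g\ge b$, both ends tend to 1 by Lemma 2. Hence $f(M^*)/W_g\to1$, which completes the proof. $\square$

The same estimate handles a clairvoyant planner, who sees the $p_j$ before buying. Whenever $\delta_n<1$, Lemmas 1 and 3 give
$$(1-\delta_n)(W_g-c^U)\le\min_Mw^*(M)\le w^{LS}(M^G)\le(1+\delta_n)W_g .$$
Theorem 3 therefore remains true with $\min_Mw^*(M)$ in place of $w^*(M^*)$.

## 3. IDENTICAL MACHINES

Suppose that any number $m\ge1$ of machines of unit speed can be bought, at a fixed cost $c>0$ each. We write $z^*(m)$ and $z^{LS}(m)$ for the two total costs, and $m^*$ for a minimizer of $Ez^*(m)$. A minimizer exists because $z^*(m)\ge cm$. The first stage heuristic of [4] chooses a positive integer $m^{LB}$ minimizing $f(m)=cm+EP/m$. By convexity, it is obtained by rounding $\sqrt{EP/c}$ up or down.

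Inequalities (1) and (2) and Lemma 3 hold with $s^L=1$ and $q^L=c$. The inequality of Lemma 1 holds by definition, with $f(m^{LB})$ in place of $W_g$ and 0 in place of $c^U$. With these substitutions, (3) and the proofs of Theorems 1, 2 and 3 apply unchanged. Moreover,
$$2\sqrt{cEP}\le f(m^{LB})\le f\bigl(\lceil\sqrt{EP/c}\,\rceil\bigr)\le2\sqrt{cEP}+c .$$
We thus recover Theorems 1–4 of [4], including their almost sure versions.

**THEOREM 4.** *For identical machines,*
$$1\le\frac{Ez^{LS}(m^{LB})}{Ez^*(m^*)}\le1+\frac{Ep_{\max}}{2\sqrt{cEP}} .$$
*Under Assumption A this ratio tends to 1, and with probability 1*
$$\lim_{n\to\infty}\frac{z^{LS}(m^{LB})}{2\sqrt{cn\mu}}=\lim_{n\to\infty}\frac{z^*(m^*)}{2\sqrt{cn\mu}}=\lim_{n\to\infty}\frac{z^{LS}(m^{LB})}{z^*(m^*)}=1.\qquad\square$$

## 4. CONCLUDING REMARKS

Our Lemma 3, combined with the chain (3) that is needed for the expected costs anyway, replaces four lemmas of [4]:

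- the asymptotic form of the makespan on $O(\sqrt n)$ identical machines (Lemma 2);
- the asymptotic location of $m^*$ (Lemma 3);
- the order of growth of the three total speeds (Lemma 6);
- the two probability bounds derived from the central limit theorem (Lemma 7).

Since the size of the optimal set never enters, the growth condition on $|\mathcal M|$ in [4] becomes unnecessary. The extreme value results and integral estimates in the appendix of [4] give way to the single inequality (4) below.

The two-sided form of Lemma 3 also repairs a step in the original argument. The proof of Theorem 7 in the preprint of [4] ends by asserting that $w^{LS}(M^G)\ge w^*(M^*)$ for every realization. This can fail, because $M^*$ is optimal only on average.

For an example, take two machines of speed 1 and cost 4, and two jobs whose lengths are independently 1 or 9 with equal probabilities. Then $W_1=14$ and $W_2=13$, so the greedy rule buys both machines. The true expected costs of one and two machines are 14 and 15, so $M^*$ consists of one machine. When both jobs have length 9, we find $w^{LS}(M^G)=17<22=w^*(M^*)$. Our proof uses this comparison only in expectation.

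Finally, independence has been used only through the strong law. Theorem 2 thus holds for identically distributed processing times with positive mean and finite second moment, however they depend on one another.

## APPENDIX

*Proof of Lemma 2.* For every $t>0$,
$$\frac{p_{\max}^2}{n}\le\frac{t^2}{n}+\frac1n\sum_{j=1}^np_j^2\,\mathbf 1\{p_j>t\}.\tag{4}$$
Put $\eta(t)=E\bigl(p_1^2\,\mathbf 1\{p_1>t\}\bigr)$. Taking expectations in (4) gives $\limsup_nE(p_{\max}^2)/n\le\eta(t)$. Applying the strong law to (4) gives $\limsup_np_{\max}^2/n\le\eta(t)$ with probability 1.

Let $t\to\infty$ through the integers. Since $E(p_1^2)<\infty$, we have $\eta(t)\to0$, so the first upper limit is 0 and the second is 0 with probability 1. Together with $(Ep_{\max})^2\le E(p_{\max}^2)$, this proves both assertions. $\square$
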